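# Sharp limits for estimating smooth calibration error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately $n$ samples can estimate the smooth calibration error of a binary predictor. For bounded $L$-Lipschitz witnesses, Areces et al. (2024) prove a lower bound of order $L^{1/4}n^{-1/2}$, while the standard estimator has error of order $L^{1/2}n^{-1/2}$. They ask whether the bound or the estimator can be improved. We show that both can: for all $n\ge1$ and $L\ge2$, with no distributional assumptions, the minimax error is $\min\{1,\sqrt{L/(n\log L)}\}$ up to numerical constants. For $\beta$-Hölder witnesses with $\beta<1/2$, we show that the rate is $(n\log n)^{-\beta}$. This also closes the logarithmic gap for estimating the corresponding transport distance between two distributions on an interval. Both upper bounds come from a method for debiasing nonsmooth functionals that do not separate over bins.

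**Keywords:** Calibration, Minimax Rates, Functional Estimation, Uncertainty Quantification

## 1. Introduction

Before relying on a probabilistic forecast, we would like to measure how far it is from being calibrated. For a prediction $S=f(X)\in[0,1]$ of an outcome $Y\in\{0,1\}$, the *weak calibration error* with respect to a witness class $\mathcal W$ is

$$\mathrm{CE}(f,\mathcal W):=\sup_{w\in\mathcal W}\mathbb E[w(S)(Y-S)].$$

The class $\mathcal W_L$ of $L$-Lipschitz functions $[0,1]\to[-1,1]$ gives the *smooth calibration error* (Kakade and Foster, 2008). At $L=1$ it is within constant factors of the lower distance to calibration (Błasiok et al., 2023). As $L\to\infty$ it increases to the expected calibration error, which cannot be estimated without assumptions. The dependence of the estimation error on $L$ is therefore the statistical price of examining a predictor at resolution $1/L$.

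Areces et al. (2024) initiate the minimax study of weak calibration error and leave this dependence open. We determine it. The number of samples necessary and sufficient to estimate $\mathrm{CE}(f,\mathcal W_L)$ within $\varepsilon$ is

$$\Theta\left(\frac{L}{\varepsilon^2\log L}\right),$$

uniformly over $L\ge2$ and all $\varepsilon$ below a numerical constant. In particular, a fixed accuracy requires only $o(L)$ samples, even though most intervals of length $1/L$ then contain no data. The same logarithmic gain holds for rough Hölder witnesses, where it improves the rate in $n$ itself.

### 1.1. Organization

Section 2 treats Lipschitz witnesses. Sections 2.1 and 2.2 review earlier work and fix notation, Sections 2.3 and 2.4 give the matching bounds, and Section 2.5 draws consequences for binning and testing. Section 3 treats Hölder witnesses. Appendix A develops the debiasing method, and Appendices B and C contain the remaining proofs.

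## 2. Lipschitz witnesses

### 2.1. Overview

The standard estimator of smooth calibration error replaces the expectation by a sample average (Błasiok et al., 2023). For $n\ge L$ its worst-case error has order $\sqrt{L/n}$. This error already occurs for a calibrated predictor that is uniform on about $L$ equally spaced values. Areces et al. (2024, Theorems 4 and 9) prove lower bounds of order $d^{1/4}/\sqrt n$ for binary classes shattering $d$ points and $L^{1/4}/\sqrt n$ for $\mathcal W_L$. Their matching upper bound concerns a different, quadratic functional. Later work studies the relation between smooth calibration and the distance to calibration, and the complexity of the latter (Gopalan et al., 2026; Qiao, 2026).

The closest statistical results concern sums of absolute values. Polynomial approximation beats the plug-in estimator by a logarithmic factor for $\ell_1$ norms (Lepski et al., 1999; Cai and Low, 2011) and for $\ell_1$ distances between discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2018). These methods debias one coordinate at a time, which suits binned calibration error. Smooth calibration error is the value of a linear program that couples all coordinates. Replacing it by a sum over bins can change its value by a constant factor, which is far more than the error we seek.

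### 2.2. Formal problem definitions

We study

$$\mathfrak M_n(\mathcal W):=\inf_{\widehat F}\sup_P\ \mathbb E_P\big|\widehat F-\mathrm{CE}(f,\mathcal W)\big|,$$

where $P$ ranges over all laws of $(S,Y)$ and $\widehat F$ uses $n$ i.i.d. observations. For $0<\beta\le1$, let

$$\mathcal W_{L,\beta}:=\big\{w:[0,1]\to[-1,1]\ \big|\ |w(s)-w(t)|\le (L|s-t|)^\beta\big\},$$

so that $\mathcal W_L=\mathcal W_{L,1}$.

Our upper bounds hold in a more general model. We observe copies of an arbitrary pair $(T,R)\in[0,1]\times[-1,1]$ and estimate

$$\|\theta\|_{\mathcal W}:=\sup_{w\in\mathcal W}\int w\,d\theta,\qquad \theta(A):=\mathbb E[R\,\mathbf 1\{T\in A\}].$$

Calibration is the case $(T,R)=(S,Y-S)$. The constants $c,C>0$ may change between occurrences and are numerical unless stated otherwise.

### 2.3. Minimax lower bound

The lower bound needs only an embedded copy of $\ell_1^d$. Its rate is the one suggested by the work on $\ell_1$ distances above. We give a short proof that covers all sample sizes.

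**Theorem 1** *Let $d\ge2$ and $\epsilon,\gamma>0$. Suppose that distinct points $s_1,s_1',\dots,s_d,s_d'\in[\epsilon,1-\epsilon]$ satisfy*

$$\sup_{w\in\mathcal W}\sum_{j=1}^d x_j\big(w(s_j)-w(s_j')\big)=\gamma\|x\|_1\quad\text{for all }x\in\mathbb R^d.\tag{1}$$

*Then for every $n\ge1$,*

$$\mathfrak M_n(\mathcal W)\ge c_\epsilon\,\gamma\min\left\{1,\sqrt{\frac d{n\log d}}\right\}.$$

**Proof** See Section B.1. ■

For $\mathcal W_{L,\beta}$, take $2d$ points in $[1/4,3/4]$ with spacing $1/(4d)$ and pair them consecutively. Then (1) holds with

$$\gamma=\min\{2,(L/4d)^\beta\}.\tag{2}$$

Indeed, each difference in (1) is at most $\gamma$ in absolute value, and every assignment of the values $\pm\gamma/2$ extends to a witness.

### 2.4. A corresponding upper bound

Our main result is that this bound is attained.

**Theorem 2** *For every $n\ge1$ and $L\ge2$ there is an estimator $\widehat F$ such that, for every law of $(T,R)$,*

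$$\mathbb E\big|\widehat F-\|\theta\|_{\mathcal W_L}\big|\le C\sqrt{\frac L{n\log L}}.$$

*Consequently, by Theorem 1 with $d=\lceil L\rceil$,*

$$\mathfrak M_n(\mathcal W_L)\asymp\min\left\{1,\sqrt{\frac L{n\log L}}\right\}.$$

**Proof** See Sections B.2 and B.3. ■

The proof starts with a general estimator for functions of $m$ bin masses that are Lipschitz in the partial sums of those masses. On an interval of unknown probability $p$, its bias is about $\sqrt{p/(n\log L)}\,\log^3m$. The price is a factor $L^{1/4}$ in the standard deviation, which is absorbed when we add independent estimates from many intervals.

We then write the smooth calibration error as a sum over dyadic intervals. Each term is the effect of joining the two halves of an interval. It is Lipschitz in the partial sums with a numerical constant, however long the interval is.

Finally, we remove the factor $\log^3 m$ by coarsening the bins at random, one small block at a time. Each change depends strongly on the data inside the block, where the probability is small, and only weakly on the data outside. The resulting errors decay geometrically with the scale.

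### 2.5. Some consequences

The next corollary locates the minimax rate within a factor $\sqrt{\log d}$ for the binary classes of Areces et al. (2024), and up to constants for binning. Part (ii) is the calibration analogue of the results of Jiao et al. (2018).

**Corollary 3** *Let $d\ge8$ and $r=\min\{1,\sqrt{d/(n\log d)}\}$.*

*(i) If a $\{-1,1\}$-valued class $\mathcal W$ has VC dimension $d$ and shatters $d$ points of $[\epsilon,1-\epsilon]$, then $c_\epsilon r\le\mathfrak M_n(\mathcal W)\le C\sqrt{d/n}$.*

*(ii) If $\mathcal W$ consists of all sign patterns on $d$ bins, at least half of which meet $[\epsilon,1-\epsilon]$, then $c_\epsilon r\le\mathfrak M_n(\mathcal W)\le Cr$.*

**Proof** Pairing shattered points gives (1) with $\gamma=2$. The upper bound in (i) is the usual VC bound for the plug-in estimator. For (ii), let $T=j/d$ when $S$ falls in bin $j$, and apply Theorem 2 with $L=2d$. ■

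The lower bound of Areces et al. compares a calibrated distribution with a mixture of miscalibrated ones, so it also applies to testing. For that problem it is sharp.

**Proposition 4** *If $n\ge L\ge2$, some test distinguishes $\mathrm{CE}(f,\mathcal W_L)=0$ from $\mathrm{CE}(f,\mathcal W_L)\ge CL^{1/4}/\sqrt n$ with both error probabilities at most $1/3$.*

**Proof** See Section B.4. ■

Measuring miscalibration is thus polynomially harder in $L$ than detecting it.

## 3. Hölder witnesses

### 3.1. Overview

For $\beta<1/2$, the plug-in estimator has error of order $n^{-\beta}$ even at $L=1$. The corresponding two-sample functional is the transport distance

$$\mathsf W_\beta(P,Q):=\sup_{w\in\mathcal W_{1,\beta}}\int w\,d(P-Q)=\inf_{U\sim P,\,V\sim Q}\mathbb E|U-V|^\beta.$$

Liang (2019) shows that plug-in estimation of Hölder-type metrics is optimal up to a factor $\log n/\log\log n$. Niles-Weed and Rigollet (2022, Theorem 11 of the arXiv version) prove a lower bound of order $(n\log n)^{-1/d}$ for the 1-Wasserstein distance on any compact metric space with covering numbers of order $\varepsilon^{-d}$, $d>2$. Both papers ask whether the logarithmic gap can be closed. We close it for $[0,1]$ with the metric $|s-t|^\beta$, for which $d=1/\beta$.

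### 3.2. Matching lower and upper bounds

**Theorem 5** *Fix $0<\beta<1/2$. For all $n\ge2$ and $L\ge1$,*

$$\mathfrak M_n(\mathcal W_{L,\beta})\asymp\min\left\{1,\left(\frac L{n\log n}\right)^\beta\right\},$$

*with constants depending only on $\beta$. The upper bound holds for every law of $(T,R)$.*

**Proof** See Appendix C. ■

**Corollary 6** *For $0<\beta<1/2$, the minimax error for estimating $\mathsf W_\beta(P,Q)$ from $n$ samples of each of two arbitrary distributions on $[0,1]$ has order $(n\log n)^{-\beta}$.*

**Proof** Draw a fair sign $R$, and draw $T$ from $P$ or $Q$ accordingly. Then $\theta=(P-Q)/2$, so Theorem 5 gives the upper bound. The lower bound is the result of Niles-Weed and Rigollet just stated. ■

## 4. Discussion

For Lipschitz witnesses and for Hölder witnesses with $\beta<1/2$, an optimal estimator performs as the plug-in estimator would with logarithmically more data. Several questions remain.

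First, we do not determine the sharp dependence on $(n,L)$ for $1/2\le\beta<1$. The coarsening argument in Appendix B uses the fact that Lipschitz constraints need only be imposed between neighboring points. Second, all our decompositions use the ordering of the line, so they do not address multiclass calibration. Finally, our estimators are explicit, but we make no claim about their running time or the size of their constants. A practical version would be valuable.

## Appendix A. A debiasing technique for functions of partial sums

For $x\in\mathbb R^m$, write $\|x\|_*=\max_i|x_1+\dots+x_i|$. Lipschitz constants of functions on $\mathbb R^m$ refer to this norm.

Throughout the upper bounds we take the data to be a Poisson process with intensity $nP$. To return to a fixed sample, use its first $\mathrm{Poisson}(n/2)$ observations, output zero if there are too few, and clip the estimate to $[0,1]$. This changes constants and adds $e^{-cn}\le C/\sqrt n$ to the risk.

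**Theorem 7** *Let $A_1,A_2\subset[0,1]$ be disjoint, each divided into at most $m$ ordered pieces. Let $x_i$ list the $\theta$-masses of the pieces of $A_i$, and let $p_i=P(T\in A_i)$. Suppose $g(x_1,x_2)$ is $\lambda_i$-Lipschitz in $x_i$. For every $\delta>0$ there is an estimator $\widehat g$, using only observations in $A_1\cup A_2$, such that for every $P$,*

$$|\mathbb E\widehat g-g(x_1,x_2)|\le b,\qquad \operatorname{sd}(\widehat g)\le b\,e^{C/(n\delta)},$$

*where*

$$b=C\log^3(2m)\sum_{i=1}^2\lambda_i\sqrt{\delta(p_i+\delta)}.$$

The case of one set is $A_2=\emptyset$ and $\lambda_2=0$. We prove the theorem by approximating $g$ with an entire function and estimating that function without bias.

After adding unused coordinates, assume $m=2^{\ell-1}$. Let $\operatorname{sinc}z=\sin(z)/z$, and let $\varphi$ be the probability density proportional to $\operatorname{sinc}^6$. Its Fourier transform $\widehat\varphi$ is nonnegative and supported on $[-6,6]$. Poisson summation, using $6<2\pi$, and a direct estimate give

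$$\sum_{j\in\mathbb Z}\varphi(z-j)=1,\qquad|\varphi(z)|\le \frac{Ce^{6|\Im z|}}{(1+|z|)^6}\qquad(z\in\mathbb C).\tag{3}$$

### A.1. Polynomial approximation

We first smooth in the Haar basis. Adding noise in this basis to control all partial sums is familiar from differential privacy (Xiao et al., 2011).

**Lemma 8** *For each integer $q\ge1$ there is a linear map $\mathcal J_q$ from Lipschitz functions on $\mathbb R^m$ to polynomials of degree at most $q$ with the following property. If $u\in\mathbb R^m$, $\|u\|_1\le1/2$, $v\in\mathbb C^m$ and $\Gamma=(1+8\|v\|_1)^{2q}$, then*

$$|\mathcal J_qg(u+v)|\le2\Gamma\|g\|_\infty,\qquad|\mathcal J_qg(u+v)-g(u)|\le\operatorname{Lip}(g)\left(\frac{C\ell^3}q+2\Gamma\|v\|_1\right).$$

**Proof** Let $h$ range over the orthogonal Haar basis with entries in $\{0,\pm1\}$, including the constant vector. Each coordinate lies in the support of $\ell$ basis vectors. Put $\sigma=q/(e\ell)$ and $r=\ell+1$. Let the $\zeta_h$ be i.i.d. with density $\psi(t)\propto\operatorname{sinc}^{2r}(\sigma t/2r)$, and define

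$$Z=\sum_h\zeta_h\frac h{\|h\|_2^2},\qquad \bar g(x)=\mathbb E g(x+Z).$$

The $i$th partial sum of $h/\|h\|_2^2$ has absolute value at most one, and it vanishes unless $h_i\ne0$. Hence $\|Z\|_*\le\ell\max_h|\zeta_h|$. Since $\int|t|^\ell\operatorname{sinc}^{2r}t\,dt\le4$ and $\int\operatorname{sinc}^{2r}t\,dt\ge c/\sqrt r$,

$$\mathbb E\max_h|\zeta_h|\le(m\,\mathbb E|\zeta_h|^\ell)^{1/\ell}\le C\ell/\sigma.$$

Thus $|\bar g-g|\le C\operatorname{Lip}(g)\ell^3/q$.

The density $\psi$ has exponential type $\sigma$, so Bernstein's inequality gives $\|\psi^{(k)}\|_{L^1}\le\sigma^k$. The density of $Z$ is proportional to $\prod_h\psi(\langle h,z\rangle)$. By the chain rule, each of its partial derivatives of order $k$ has $L^1$ norm at most $(\ell\sigma)^k=(q/e)^k$. The derivatives of order $k$ of $\bar g$ and of $\partial_i\bar g$ are therefore bounded by $(q/e)^k\|g\|_\infty$ and $(q/e)^k\operatorname{Lip}(g)$, respectively.

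Let $\mathcal J_qg$ be the degree-$q$ Taylor polynomial of $\bar g$ at zero. As $(q/e)^q\le q!$, Taylor's theorem shows that on the real unit $\ell_1$ ball,

$$|\mathcal J_qg|\le2\|g\|_\infty,\qquad|\partial_i\mathcal J_qg|\le2\operatorname{Lip}(g),\qquad|\mathcal J_qg-g|\le C\operatorname{Lip}(g)\ell^3/q.$$

It remains to pass to complex arguments. By Bernstein's growth lemma, a univariate polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|s|)^q$ at $s\in\mathbb C$. Let $Q$ have degree at most $q$ and be bounded by one on the real unit ball. For $v\ne0$, apply the growth lemma in each variable to

$$(s,t)\mapsto Q\left(u+\frac{s\Re v+t\Im v}{4\|v\|_1}\right).$$

This gives $|Q|\le\Gamma$ on the segment from $u$ to $u+v$. Applying this bound to $\mathcal J_qg$ proves the first claim. Applying it to the $\partial_i\mathcal J_qg$ and integrating along the segment proves the second. ■

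### A.2. Adapting to the unknown probability

The degree we can afford depends on the unknown total mass $p$. We therefore average over degrees near $\sqrt p$, after a rescaling that keeps the argument inside the unit ball. The sine rescaling is modeled on amplitude amplification (Brassard et al., 2002).

**Lemma 9** *There is a linear map $\mathcal A$ from Lipschitz functions on $\mathbb R^m$ to entire functions on $\mathbb C^{m+1}$ with the following property. Let $z,a\ge0$, let $x\in\mathbb R^m$ satisfy $\|x\|_1\le z^2$, and let $\nu\in\mathbb C^m$ and $\eta\in\mathbb C$ satisfy $\|\nu\|_1,|\eta|\le az$. Then*

$$\begin{aligned}|\mathcal Ag(x+\nu,z^2+\eta)|&\le Ce^{Ca}\|g\|_\infty,\\ |\mathcal Ag(x+\nu,z^2+\eta)-g(x)|&\le Ce^{Ca}\ell^3(z+1)\operatorname{Lip}(g).\end{aligned}$$

**Proof** For $j\in\mathbb Z$, write $q=|j|+1$, $s_j(z)=\sin(z/q)/z$ and $g_j(u)=g(2u/s_j(j)^2)$. Since $s_j(j)\ge\sin(1)/q$, we have $\operatorname{Lip}(g_j)\le Cq^2\operatorname{Lip}(g)$. Define

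$$\mathcal Ag(x,z^2)=\sum_{j\in\mathbb Z}\varphi(z-j)\,(\mathcal J_qg_j)\big(\tfrac12s_j(z)^2x\big).$$

The estimates below, taken at the base point $(x,z)=(0,1)$, show that the series converges locally uniformly. Its sum is even in $z$, so it is entire in $(x,z^2)$.

Let $\zeta^2=z^2+\eta$ with $\Re\zeta\ge0$, so that $|\zeta-z|\le a$. Fix $j$ and put $t=(a/q)e^{a/q}$. Both $|\sin(\zeta/q)-\sin(z/q)|$ and $a|s_j(\zeta)|$ are at most $t$. Hence

$$|zs_j(\zeta)-zs_j(z)|=|\sin(\zeta/q)-\sin(z/q)-(\zeta-z)s_j(\zeta)|\le2t.$$

Define $u=\frac12s_j(z)^2x$ and $u+v=\frac12s_j(\zeta)^2(x+\nu)$. Because $|zs_j(z)|\le1$,

$$\|u\|_1\le\tfrac12,\qquad2\|v\|_1\le2t(2+2t)+t(1+2t)\le6t(1+t).$$

Using $1+t\le e^{2a/q}$, we obtain $\|v\|_1\le Ce^{Ca}/q$ and $(1+8\|v\|_1)^{2q}\le(1+t)^{50q}\le e^{100a}$. Lemma 8 now gives

$$|\mathcal J_qg_j(u+v)|\le2e^{100a}\|g\|_\infty,\qquad|\mathcal J_qg_j(u+v)-g_j(u)|\le Ce^{Ca}\ell^3q\operatorname{Lip}(g).$$

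Also $|s_j(z)^2/s_j(j)^2-1|\le C|z-j|/q$, so

$$|g_j(u)-g(x)|\le C\operatorname{Lip}(g)\,z^2|z-j|/q.$$

Both $q$ and $z^2|z-j|/q$ are at most $(z+1)(1+|z-j|)^2$. By (3), the weights $\varphi(\zeta-j)$ sum to one and are bounded by $Ce^{Ca}(1+|z-j|)^{-6}$. Summing over $j$ proves both claims. ■

### A.3. Proof of Theorem 7

Apply $\mathcal A$ in each of the two variables to $g(\delta\,\cdot,\delta\,\cdot)$, and call the result $H$. It is a locally uniformly convergent double series of entire functions. Put

$$\xi=(x_1,p_1,x_2,p_2)/\delta,\qquad z_i=\sqrt{p_i/\delta},$$

and note that $\|x_i\|_1\le p_i$. For perturbations with $\|\nu_i\|_1,|\eta_i|\le az_i$, we claim that

$$|H(\xi+(\nu_1,\eta_1,\nu_2,\eta_2))-g(x_1,x_2)|\le b\,e^{Ca}.\tag{4}$$

Indeed, applying $\mathcal A$ in the second variable produces $g(\delta\,\cdot,x_2)$ plus a remainder bounded by $Ce^{Ca}\ell^3(z_2+1)\delta\lambda_2$. This remainder is Lipschitz in the first variable, by linearity and the first bound of Lemma 9. Now apply $\mathcal A$ in the first variable, using the second bound of the lemma for the main term and the first bound for the remainder. This proves (4).

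To an observation $o=(T,R)$ in piece $j$ of $A_i$, associate the vector $d(o)$ that equals $(Re_j,1)$ in block $i$ and zero in the other block. With $\kappa=1/(n\delta)$, we have $\xi=\kappa\int d(o)\,nP(do)$. Define

$$\widehat g=\sum_{U}\kappa^{|U|}\,\nabla^{|U|}H(0)\big[d(o):o\in U\big],$$

where $U$ ranges over all subsets of the observations in $A_1\cup A_2$.

By (4) at the base point $(0,1,0,1)$, the function $H$ has exponential type. Its derivatives of order $k$ in these directions therefore grow at most exponentially in $k$. It follows that $\widehat g$ has all moments and that the following expectations can be taken term by term. The Poisson factorial moment formula gives

$$\mathbb E\widehat g=\sum_{k\ge0}\frac1{k!}\nabla^kH(0)[\xi,\dots,\xi]=H(\xi).$$

The bias bound is thus (4) with $a=0$.

For the variance we use the identity of Last and Penrose (2011, Theorem 1.1). If $D_o$ denotes the change caused by adding the point $o$, then any square-integrable function of the process satisfies

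$$\operatorname{Var}\widehat g=\sum_{k\ge1}\frac1{k!}\int\big(\mathbb E D_{o_1}\cdots D_{o_k}\widehat g\big)^2\,d(nP)^{\otimes k}.$$

As in the computation of the mean, the inner expectation equals $\kappa^k\nabla^kH(\xi)[d(o_1),\dots,d(o_k)]$. Let $i(o)$ be the block containing $o$; blocks of probability zero can be ignored. Apply Cauchy's estimate with radius $z_{i(o_l)}$ in direction $d(o_l)$, and (4) with $a=k$. This bounds the inner expectation by $b(C\kappa)^k/\prod_lz_{i(o_l)}$. Since $np_i/z_i^2=1/\kappa$,

$$\operatorname{Var}\widehat g\le b^2\sum_{k\ge1}\frac{(2C^2\kappa)^k}{k!}\le b^2e^{2C^2\kappa}.\qquad■$$

## Appendix B. Deferred proofs for Lipschitz witnesses

### B.1. Proof of Theorem 1

Constants in this proof may depend on $\epsilon$. If $d$ is bounded, apply Le Cam's two-point method with $S$ uniform on $\{s_1,s_1'\}$ and conditional mean residuals $(0,0)$ or $(c/\sqrt n,-c/\sqrt n)$. We may therefore take $d$ large. Since minimax risk is nonincreasing in $n$, we may also assume $n\ge d/\log d$.

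**Two priors.** Let $\pi_1$ have density $\varphi$, and let $\pi_0$ put mass $\varphi(j)$ at each integer $j$. By Poisson summation, $\pi_0$ has characteristic function $\sum_k\widehat\varphi(t+2\pi k)$. This equals $\widehat\varphi(t)$ near zero, so the priors share their first two moments. It is everywhere at least $\widehat\varphi(t)$, and strictly larger near $2\pi$. The identity $\mathbb E|X|=\pi^{-1}\int(1-\mathbb E\cos tX)t^{-2}dt$ then gives $\mathbb E_{\pi_1}|X|>\mathbb E_{\pi_0}|X|$. Both priors have finite fourth moments.

Put $y=\sqrt{n/d}$ and $h=\sqrt{c_0/\log d}\le y$, with $c_0$ small. Draw $X_1,\dots,X_d$ i.i.d. from one of the priors. At $(S,Y)=(s_j,1)$ and $(s_j,0)$, observe independent Poisson counts with means

$$\frac{(y+hX_j)^2}{1-s_j}\qquad\text{and}\qquad\frac{(y-hX_j)^2}{s_j}.$$

Use the same formulas at $s_j'$, with $-X_j$ in place of $X_j$.

**Separation.** The total intensity $\Lambda$ is at least $4n$. Its mean $\bar\Lambda\le Cn$ is the same under both priors, and its variance is at most $Cn^2/d$. The normalized intensity is a probability distribution with residual masses $\pm4yhX_j/\Lambda$ at $s_j$ and $s_j'$. By (1) and Chebyshev's inequality, under $\pi_i$,

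$$\mathrm{CE}=\frac{4\gamma yh}\Lambda\sum_j|X_j|=\frac{4\gamma yhd}{\bar\Lambda}\Big(\mathbb E_{\pi_i}|X|+O_P(d^{-1/2})\Big).$$

The two centers differ by at least $c\gamma\sqrt{d/(n\log d)}$.

**Indistinguishability.** Fix an event for the four counts with index $j$, and let $\phi(x)$ be its probability when $X_j=x$. For complex $\lambda$ and $w$, we have $\sum_k|e^{-\lambda}\lambda^k/k!|=e^{|\lambda|-\Re\lambda}$ and $|w^2|-\Re w^2=2(\Im w)^2$. Thus $\phi$ is entire and $|\phi(x+it)|\le e^{8h^2t^2/\epsilon}$. Poisson summation and a shift of contour give, for $t>0$,

$$\left|\int\phi\,d(\pi_0-\pi_1)\right|\le\sum_{k\ne0}|\widehat{\varphi\phi}(2\pi k)|\le C\sum_{k\ge1}e^{-(2\pi k-6)t+8h^2t^2/\epsilon}.$$

Taking $t$ to be a small multiple of $\epsilon/h^2$ bounds this by $Ce^{-c/h^2}$, which is at most $Cd^{-2}$ for small $c_0$. The two laws of the entire sample are therefore within $C/d$ in total variation.

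With probability tending to one as $d\to\infty$, the sample has at least $n$ points. In random order, its first $n$ points are i.i.d. from the normalized intensity. An estimator whose risk is a sufficiently small fraction of the separation would distinguish the priors by Markov's inequality, a contradiction. ■

### B.2. Changing the constraints on a block

For $\theta\in\mathbb R^N$, let $\Theta_i=\theta_1+\dots+\theta_i$. An interval of cells $I=\{a+1,\dots,b\}$ has the associated *sites* $a,\dots,b-1$. Given weights $\mu_i\ge0$ on the sites, define

$$F_{I,\mu}=\max\Big\{\sum_{i\in I}w_i\theta_i\ \Big|\ |w_i|\le1,\ |w_{i+1}-w_i|\le\mu_i\text{ for }a<i<b\Big\}.$$

The weight $\mu_a$ plays no role. By linear programming duality,

$$F_{I,\mu}=\min_{v:\ v_a=\Theta_a,\ v_b=\Theta_b}\ \sum_{i\in I}|v_i-v_{i-1}|+\sum_{a\le i<b}\mu_i|\Theta_i-v_i|.\tag{5}$$

Let $f_\mu(e)$ be the same minimum with a binary vector $e$ in place of $(\Theta_a,\dots,\Theta_b)$ and with $v$ binary. As in Chan and Esedoglu (2005),

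$$F_{I,\mu}=\int_{\mathbb R}f_\mu(\mathbf 1\{\Theta>y\})\,dy.\tag{6}$$

For "$\ge$", decompose each absolute value in (5) over level sets. For "$\le$", decompose $\Theta$ into its level sets and use that $F_{I,\mu}$ is sublinear in $\Theta$ and invariant under adding constants.

Call a binary vector on an interval *simple* if it has at most one jump. A *chain* is a coordinatewise increasing sequence of binary vectors.

**Lemma 10** *Let $B$ be an interval of sites. Let $\mu$ be fixed and $\mu'$ random, equal outside $B$, with total weights on $B$ at most $W\le2$. Suppose that for every fixed chain $\mathcal C$, the quantity*

$$\alpha=\max_{e\in\mathcal C,\ v\text{ simple on }B}\Big|\sum_{i\in B}(\mu_i-\mu_i')|e_i-v_i|\Big|$$

*has expectation at most $\bar\alpha$. Then $\Delta=F_{I,\mu}-\mathbb EF_{I,\mu'}$ satisfies*

$$|\Delta(\Theta)-\Delta(\widetilde\Theta)|\le2W\max_{i\in B}|\Theta_i-\widetilde\Theta_i|+8\bar\alpha\max_{a\le i\le b}|\Theta_i-\widetilde\Theta_i|.$$

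**Proof** Fix an ordering of $\Theta_a,\dots,\Theta_b$. Its upper level sets form a chain that flips one coordinate at a time. By (6), $\Delta$ is linear on the cone with this ordering, and $\partial\Delta/\partial\Theta_i$ is the expected increment of $f_\mu-f_{\mu'}$ when coordinate $i$ flips. It suffices to show that the absolute increments sum to at most $2W$ inside $B$ and at most $4\alpha$ on each side of $B$. The first bound holds because flipping $e_i$ at an interior site changes $f_\mu$ by at most $\mu_i$. If $a\in B$, count that endpoint as lying to the left of $B$; this is harmless because its weight plays no role.

Consider the coordinates to the left of $B$, and let $i_0$ be the first site of $B$. Given $v_{i_0}=\sigma$, let $\mathcal L(\sigma)$ be the least cost of the sites and edges to the left of $i_0$. Let $\mathcal R_\mu(\sigma)$ be the least cost of the remaining terms. With $h=\mathcal L(0)-\mathcal L(1)$ and $k_\mu=\mathcal R_\mu(0)-\mathcal R_\mu(1)$,

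$$f_\mu-f_{\mu'}=\mathcal R_\mu(0)-\mathcal R_{\mu'}(0)-(h+k_\mu)_++(h+k_{\mu'})_+.\tag{7}$$

We compute $h$ by starting from $2e_a-1$, then repeatedly adding $\mu_i(2e_i-1)$ and clipping to $[-1,1]$. The same recursion from the right, without the final clipping, computes $k_\mu$. Both quantities are therefore nondecreasing along the chain.

The minimizers defining $\mathcal R_\mu$ and $\mathcal R_{\mu'}$ can be taken simple on $B$. Indeed, replacing a nonsimple pattern by a simple one with the same endpoint values saves at least two jumps and costs at most $W\le2$. Hence $|\mathcal R_\mu(\sigma)-\mathcal R_{\mu'}(\sigma)|\le\alpha$, and $|k_\mu-k_{\mu'}|\le2\alpha$ along the chain.

A flip to the left of $B$ changes only $h$ in (7). The expression (7) is 1-Lipschitz in $h$, and it is locally constant unless $|h+k_\mu|\le2\alpha$. Since $h+k_\mu$ never decreases, these flips contribute at most $4\alpha$ in total. The right side of $B$ is symmetric. ■

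### B.3. Proof of Theorem 2

Set $\delta=C_0/(n\log L)$, with $C_0$ large enough that the factor $e^{C/(n\delta)}$ in Theorem 7 is at most $L^{1/4}$. Our target risk is $C\rho$, where $\rho=\sqrt{L\delta}$. We may assume $\rho\le1$.

**Step 1: discretization.** Let

$$j_0=\lceil\log_2L\rceil,\qquad J=j_0+\lceil\log_2(1/\rho)\rceil,\qquad N=2^J.$$

Move each $T$ to the right endpoint of its cell in the uniform partition into $N$ cells. This changes the target by at most $L/N\le\rho$. The new target is $F_{\{1,\dots,N\},\mu^J}$, where $\mu^J_i=L/N$ and $\theta_i$ is the residual mass of cell $i$.

For a set $A$ of cells, let $\bar P(A)=P(T\in A)+\delta\,\#A$. The total mass of $\bar P$ is $1+N\delta\le5$. Say that a functional on $I$ has *cost* $b$ if it has an estimator using only observations in $I$, with bias at most $b$ and standard deviation at most $bL^{1/4}$. Costs can be added and averaged, by the triangle inequality.

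**Step 2: a dyadic decomposition.** Level $j$ consists of the $2^j$ dyadic intervals of cells. If $I$ has level $j<j_0$ and halves $I',I''$, put

$$G_{I,\mu}=F_{I,\mu}-F_{I',\mu}-F_{I'',\mu}.$$

At level $j_0$, put $G_{I,\mu}=F_{I,\mu}$. The target is the sum of $G_{I,\mu^J}$ over all intervals of level at most $j_0$. We will prove that, at level $j_0-s$,

$$G_{I,\mu^J}\ \text{ has cost }\ C(s+1)^4\sqrt{\delta\bar P(I)}.\tag{8}$$

This suffices. By Cauchy–Schwarz, the total bias is at most

$$C\sum_{s=0}^{j_0}(s+1)^4\sqrt{\delta\,2^{j_0-s}}\le C\rho.$$

Estimators within one level are independent, since they use disjoint parts of the Poisson process. The total standard deviation is thus at most $CL^{1/4}\sqrt\delta\,(j_0+1)^5\le C\rho$.

**Step 3: random coarsening.** We use a multilevel decomposition in the spirit of Giles (2008). For $k=J-1,\dots,j_0$, construct weights $\mu^k$ with one atom of size $L2^{-k}$ among the sites of each level-$k$ interval. To do so, move both atoms of $\mu^{k+1}$ in that interval onto one of their two locations, chosen by an independent fair coin.

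Fix $I$ at level $j_0-s$ and put $k_0=\min\{J,j_0+4s\}$. Taking expectations over the coins only,

$$G_{I,\mu^J}=\mathbb EG_{I,\mu^{k_0}}+\sum_{k=k_0}^{J-1}\mathbb E\big[G_{I,\mu^{k+1}}-G_{I,\mu^k}\big].\tag{9}$$

Each realization of $G_{I,\mu^{k_0}}$ depends on $\Theta$ only at the atoms, the endpoints and the midpoint. It is therefore a function of at most $2^{5s}+2$ interval masses. It is also $C$-Lipschitz in their partial sums. For $s=0$ this follows from summation by parts, since the total weight is at most one. For $s>0$, raising the weight at the midpoint to $2$ removes the constraint between the halves, so Lemma 10 applies with $B$ a single site and $W=\bar\alpha=2$. By Theorem 7, the first term of (9) has cost $C(s+1)^3\sqrt{\delta\bar P(I)}$.

**Step 4: the increments.** Write $k=j_0+t$, where $t\ge4s$. Divide $I$ into dyadic blocks $B$ of level $j_0+\lceil t/2\rceil$, identifying each block with its sites. There are at most $2^{s+t/2+1}$ blocks. Each has total weight at most $W=2^{-t/2}$ and contains $M=2^{\lfloor t/2\rfloor}$ pairs of atoms of $\mu^{k+1}$.

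Pass from $\mu^{k+1}$ to $\mu^k$ one block at a time. When changing $B$, condition on $\mu^{k+1}$ and on the coins of the earlier blocks. Let $\mu$ and $\mu'$ be the weights before and after the change. The $k$th increment in (9) is a sum over $B$ of averages of functions

$$\Delta_B=G_{I,\mu}-\mathbb EG_{I,\mu'},$$

where the expectation is now over the $M$ coins in $B$.

We bound $\bar\alpha$ in Lemma 10. For fixed $e$ and $v$, the sum there is a Rademacher sum of $M$ terms, each of size at most $2^{-t}$. On the $2M$ atoms, a chain has at most $2M+1$ distinct restrictions, and the simple vectors have at most $4M$. The sub-Gaussian maximal inequality gives

$$\bar\alpha\le C2^{-t}\sqrt{M\log(2M)}\le C\sqrt{t+1}\,2^{-3t/4}.$$

Apply Lemma 10 to $I$ and, if $s>0$, to the half containing $B$. Normalize $\Theta$ to vanish at the left endpoint of $B$. Its values on $B$ then involve only masses inside $B$. Hence $\Delta_B$ satisfies the hypothesis of Theorem 7 with

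$$A_1=B,\quad A_2=I\setminus B,\quad\lambda_1=C2^{-t/2},\quad\lambda_2=C\sqrt{t+1}\,2^{-3t/4},\quad m\le C2^{s+t}.$$

Using $s\le t$ and Cauchy–Schwarz, the $k$th increment has cost at most

$$C(t+1)^4\sum_B\Big(2^{-t/2}\sqrt{\delta\bar P(B)}+2^{-3t/4}\sqrt{\delta\bar P(I)}\Big)\le C(t+1)^4\,2^{s-t/4}\sqrt{\delta\bar P(I)}.$$

Summing over $t\ge4s$ proves (8), and with it the theorem. ■

### B.4. Proof of Proposition 4

Let $j_0=\lceil\log_2L\rceil$, and let $B_t=\sum_I|\theta(I)|$ over the dyadic partition of level $j_0+t$. Successive piecewise constant approximations of a witness give $\mathrm{CE}\le\sum_{t\ge0}2^{-t}B_t$. Thus $\mathrm{CE}\ge\varepsilon$ implies $B_t\ge c\varepsilon2^{3t/4}$ for some $t$. Only finitely many $t$ are possible, since $B_t\le1$. If $\mathrm{CE}=0$, every $B_t$ is zero.

Draw a sign $V$ with conditional mean $Y-S$. The laws of $(\text{bin},V)$ and $(\text{bin},-V)$ are at $\ell_1$ distance $2B_t$. Chan et al. (2014) show that $O(\sqrt k/a^2+k^{2/3}/a^{4/3})$ samples distinguish equality from $\ell_1$ distance at least $a$, with probability $2/3$, for two distributions on $k$ symbols.

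At each level, repeat their test $C(t+1)$ times and take a majority, reducing its error to $2^{-t}/6$. Reject if any level rejects. The total sample size is at most

$$C\sum_{t\ge0}(t+1)\left(2^{-t}\frac{\sqrt L}{\varepsilon^2}+2^{-t/3}\frac{L^{2/3}}{\varepsilon^{4/3}}\right).$$

For $n\ge L$, this is at most $n$ when $\varepsilon$ is a large multiple of $L^{1/4}/\sqrt n$. ■

## Appendix C. Deferred proofs for Hölder witnesses

### C.1. Joining two intervals

Let $\omega(t)=\min\{2,(Lt)^\beta\}$. For a right-continuous step function $u$ on $\mathbb R$ with finitely many jumps and equal limits at $\pm\infty$, define

$$\mathcal T(u)=\sup\Big\{\int w\,du\ \Big|\ |w(s)-w(t)|\le\omega(|s-t|)\Big\},\qquad\tau(E)=\mathcal T(\mathbf 1_E).$$

The first lemma is the familiar decomposition of concave-cost transport into levels (McCann, 1999; Delon et al., 2012). We include a proof.

**Lemma 11** *We have $\mathcal T(u)=\int\tau(\{u>y\})\,dy$, and $\tau$ is submodular.*

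**Proof** Sublinearity gives "$\le$". For the reverse inequality, scaling and continuity allow us to take $u$ integer-valued. List its unit jumps from left to right. By Kantorovich duality and integrality, $\mathcal T(u)$ is the least cost of matching upward to downward jumps.

Suppose a matching has crossing pairs $(i,k),(j,l)$ with $i<j<k<l$. If jumps $i$ and $j$ have opposite signs, replace the pairs by $(i,j),(k,l)$. Otherwise replace them by $(i,l),(j,k)$. The cost does not increase, by monotonicity and concavity of $\omega$, respectively. The sum of the square roots of the index differences strictly decreases, so some optimal matching has no crossings.

In such a matching, the jumps between two partners are matched among themselves and sum to zero. Partners therefore cross the same level of $u$. The matching splits into matchings for the level sets, which proves "$\ge$". Finally,

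$$\tau(E\cup E')+\tau(E\cap E')=\mathcal T(\mathbf 1_E+\mathbf 1_{E'})\le\tau(E)+\tau(E').\qquad■$$

For finitely supported $\theta$ with distribution function $\Theta$ and an interval $I=[a,b)$, put $F_I=\mathcal T((\Theta-\Theta(a))\mathbf 1_I)$.

**Lemma 12** *If $I$ has halves $I'=[a,c)$ and $I''=[c,b)$, then $G_I=F_I-F_{I'}-F_{I''}$ is $C\omega(|I|)$-Lipschitz in the supremum norm of $u=(\Theta-\Theta(a))\mathbf 1_I$.*

**Proof** Write $u'=u\mathbf 1_{I'}$, $u''=u\mathbf 1_{I''}$ and $s=u(c)$. Then

$$G_I=\big[\mathcal T(u)-\mathcal T(u')-\mathcal T(u'')\big]+\big[\mathcal T(u'')-\mathcal T(u''+s\mathbf 1_{\mathbb R\setminus I''})\big].$$

For $E\subset I$ and $E\subset I''$, respectively, define

$$\gamma_1(E)=\tau(E\cap I')+\tau(E\cap I'')-\tau(E),\qquad\gamma_2(E)=\tau(E)-\tau\big(E\cup(\mathbb R\setminus I'')\big).$$

Submodularity makes both functions nondecreasing in $E$. Evaluating them at the empty and full sets shows that $|\gamma_1|,|\gamma_2|\le\omega(|I|)$. By Lemma 11 and the symmetry $\tau(E)=\tau(\mathbb R\setminus E)$,

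$$G_I=-\int_0^\infty\big[\gamma_1(\{u>y\})+\gamma_1(\{-u>y\})\big]dy+\int_0^s\gamma_2(I''\cap\{u>y\})\,dy,$$

where the last integral is oriented.

If $u$ changes by at most $\eta$, each new level set lies between the old level sets at $y-\eta$ and $y+\eta$. Each integrand is monotone in $y$ with range of length at most $2\omega(|I|)$, so its integral changes by at most $C\eta\,\omega(|I|)$. The change in $s$ contributes at most $\eta\,\omega(|I|)$. ■

### C.2. Proof of Theorem 5

Constants here depend on $\beta$. The lower bound follows from Theorem 1 and (2) with $d=\lceil n\log n\rceil$.

For the upper bound, replace $T$ by $(1+T)/K$ and $L$ by $KL$, where $K=2^{2+1/\beta}$. This preserves the target and ensures that $T\in(0,1/2]$ and $\omega(1/2)=2$. Choose $\delta=C_0/(n\log n)$ so that the factor $e^{C/(n\delta)}$ in Theorem 7 is at most $n^{(1/2-\beta)/2}$. Bounded $n$ is trivial, so assume $\delta<1$.

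Round $T$ up to the grid of spacing $2^{-J}$, where $J=\lceil\log_2(1/\delta)\rceil$. This changes the target by at most $(L\delta)^\beta$. Define $\bar P$ as in Section B.3, with $I=[a,b)$ owning the observations in $(a,b]$. Its total mass is at most $3$.

Consider the functions of modulus $\omega$ that vanish at $1$. Their restrictions to $(0,1/2]$ are exactly the sums of a witness in $\mathcal W_{L,\beta}$ and a constant in $[-1,1]$. Hence $F_{[0,1)}=\|\theta\|_{\mathcal W_{L,\beta}}+|\mathbb ER|$. Since $F_I=0$ on each finest interval,

$$\|\theta\|_{\mathcal W_{L,\beta}}=\sum_{j=0}^{J-1}\ \sum_{I\text{ at level }j}G_I-|\mathbb ER|.$$

The sample mean estimates the last term with error $C/\sqrt n\le C(L\delta)^\beta$.

At level $j$, the term $G_I$ is a function of $2^{J-j}$ masses. By Lemma 12, it is $C(L2^{-j})^\beta$-Lipschitz in their partial sums. Estimate each such term by Theorem 7. Because $\beta<1/2$, the total bias is at most

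$$C\sum_{j<J}(L2^{-j})^\beta(J-j+1)^3\sqrt{2^j\delta}\le C(L\delta)^\beta.$$

By independence within each level, the total standard deviation is at most

$$CL^\beta J^3\sqrt\delta\;n^{(1/2-\beta)/2}\le C(L\delta)^\beta.$$

Clipping the estimate to $[0,1]$ completes the proof. ■
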